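# Pairwise Measures for Optimal Causal Ordering of Dense Non-Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to find the causal ordering of a linear non-Gaussian acyclic model (LiNGAM) that is not sparse. An ordering is scored by the sum of the squared coefficients it reverses, or by its log-likelihood ratio against the true ordering. For $n$ variables with a well-conditioned covariance matrix and $T$ observations, we show that the minimax value of either score is $\min(n,n^{3/2}/T)$, up to logarithmic factors. About $\sqrt n$ observations are thus necessary and sufficient for a vanishing error per variable, even if the graph is fully connected and no single connection can be detected. We assume neither faithfulness nor a minimum connection strength. The disturbances may have different, unknown non-Gaussian distributions, and the data may contain Gaussian noise of unknown covariance. The rate is attained in polynomial time from a single matrix of pairwise measures, without regressing any variable on the others.

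**Keywords:** structural equation model, non-Gaussianity, causal ordering, minimax rate, cumulants

## 1. Introduction

Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable (Shimizu et al., 2006). In brain imaging and genomics, however, there are often fewer observations than variables, and there is little reason to believe that each variable has only a few causes. It is not obvious that the ordering can be estimated at all in such a case.

The standard estimators do not apply. Independent component analysis needs a sample size at least linear in the dimension, and nearly quadratic for low-degree polynomial algorithms (Auddy and Yuan, 2023). DirectLiNGAM (Shimizu et al., 2011) regresses out one variable after another, and so runs out of data after $T$ steps.

Hyvärinen and Smith (2013) suggested another route. They derived a likelihood ratio for the direction between two variables and approximated it by nonlinear correlations. In their simulations, one matrix of such correlations gave good orderings without any regression, although they expected this shortcut to be inconsistent. They also considered fully connected graphs with more variables than observations. There they estimated only the first two variables of the ordering; see also Sogawa et al. (2011).

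Later theory has relied on sparsity. Wang and Drton (2020) and Zhao et al. (2022) proved consistency in high dimensions by bounding the in-degree or the size of the Markov blankets. Oh et al. (2025) obtained the optimal sample size $k\log(n/k)$ for recovering a graph of in-degree $k$, and Jin (2026) found sharp bounds for two variables. None of these results covers a dense graph with $T<n$. Exact recovery is not even a reasonable goal there, since the connections may be individually invisible while jointly explaining much of the variance.

Here, we show that such a network can nevertheless be ordered, and we find the best possible accuracy. If the covariance matrix is well conditioned, the smallest achievable sum of squares of the reversed coefficients is

$$\min\left(n,\ \frac{n^{3/2}}{T}\right)$$

up to logarithmic factors (Theorems 7 and 8). The same holds for the likelihood ratio of Hyvärinen and Smith, extended to $n$ variables. For example, take a fully connected graph with coefficients of random sign and size $c/\sqrt n$, for a small constant $c$. All but a vanishing fraction of its connections can be oriented correctly once $T$ exceeds $\sqrt n$ by a power of $\log n$. Detecting any one of them would take of the order of $n$ observations.

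The threshold $\sqrt n$ has a precedent in regression, where the explained variance can be estimated long before the coefficients (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). From that literature we borrow the use of unbiased estimates of squared effects. Two further problems arise here. Pairwise measures are confounded by the rest of the network, and the estimates must be accurate for all $n!$ orderings at once.

Section 2 defines the scores. Section 3 constructs nonlinear correlations that are free of confounding, and Section 4 turns them into an ordering. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2. Scoring a Causal Ordering

In this section, we define the model and two scores, and reduce both scores to a sum over pairs of variables.

### 2.1 Problem Definition

Let $\mathbf x=(x_1,\dots,x_n)^\top$, $n\ge2$, follow the model

$$\mathbf x=\mathbf B\mathbf x+\mathbf e,$$

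where $b_{ji}$ is the coefficient of the connection $x_i\to x_j$ and the graph is acyclic. The disturbances $e_i$ are independent, with zero means and variances $\sigma_i^2$. Put $s_i=e_i/\sigma_i$. For a fixed constant $K\ge2$, we assume:

**(A1)** The eigenvalues of $\operatorname{cov}(\mathbf x)$ lie in $[1/K,K]$.

**(A2)** Each $s_i$ satisfies $E\exp(|s_i|/K)\le2$, and its Kolmogorov distance from the standard Gaussian distribution is at least $1/K$.

**(A3)** We observe $T$ independent copies of $\mathbf x+\boldsymbol\nu$. The noise $\boldsymbol\nu$ is Gaussian and independent of $\mathbf x$. Its covariance is unknown, possibly zero, and has norm at most $K$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the element-wise product. The letters $c,C$ denote positive constants depending only on $K$, and $\lambda$ denotes a factor of the form $C\log^C(nT)$. Their values may change from line to line. "With high probability" means with probability at least $1-(nT)^{-3}$. We often use the Schur test: if all absolute row and column sums of a matrix are at most $U$, so is its spectral norm.

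Let $\mathbf A=(\mathbf I-\mathbf B)^{-1}$, with columns $\mathbf a_i$. Its entry $a_{ji}$ is the total effect of $x_i$ on $x_j$. By acyclicity,

$$a_{ii}=1,\qquad a_{ij}a_{ji}=b_{ij}a_{ji}=0\quad(i\ne j). \tag{1}$$

Each $\sigma_i^2$ is a residual variance in a regression among the $x_j$, so it lies in $[1/K,K]$. With $\mathbf S=\operatorname{diag}(\sigma_i)$, we therefore have

$$\|\mathbf{AS}\|\le\sqrt K,\qquad \|(\mathbf{AS})^{-1}\|\le\sqrt K,\qquad \|\mathbf A\|\le K. \tag{2}$$

Given an ordering $\pi$, write $j\prec i$ if it places $x_j$ before $x_i$. Our first score is the weight of the reversed connections,

$$L(\pi)=\sum_{j\prec i}b_{ji}^2 .$$

It vanishes exactly when $\pi$ is a causal ordering.

### 2.2 Likelihood Ratio

Let $r_i$ be the residual in the population least-squares regression of $x_i$ on its predecessors in $\pi$. With $H$ denoting differential entropy, our second score is

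$$R(\pi)=\sum_iH(r_i)-\sum_iH(e_i).$$

This is the asymptotic log-likelihood ratio per observation between the true ordering and $\pi$. For two variables in the wrong order, it is the measure in Equation (2) of Hyvärinen and Smith (2013). The map from $\mathbf e$ to the residuals has unit determinant, so $R(\pi)$ is also the mutual information of the residuals.

Only for statements about $R$, we add a smoothness assumption, which holds for logistic and Laplacian densities among others:

**(A4)** Each $s_i$ has finite entropy and a density $p_i$ with $\mathrm{KL}(p_i(\cdot-t)\,\|\,p_i)\le Kt^2$ for all $t$.

Let $\tau_i^2$ be the variance of $r_i$, and $u_i=r_i/\tau_i$. Both $\prod_i\tau_i^2$ and $\prod_i\sigma_i^2$ equal $\det\operatorname{cov}(\mathbf x)$, and hence

$$R(\pi)=\sum_i\,[H(u_i)-H(s_i)]. \tag{3}$$

### 2.3 Connection to Total Effects

Both scores involve regressions that cannot be carried out when $T<n$. However, they are controlled by the reversed total effects,

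$$L_A(\pi)=\sum_{j\prec i}a_{ji}^2 .$$

To see this, write $\mathbf u=\mathbf Q\mathbf s$. The matrix $\mathbf Q$ is orthogonal. Define $D(\pi)=\|\mathbf Q-\mathbf I\|_F^2=2\sum_i(1-q_{ii})$.

**Theorem 1** *For every ordering, $L\le K^2D$ and $D\le4K^2L_A$. Under (A4), also $R\le4KD$.*

**Proof** Write $\mathbf u=\mathbf W\mathbf x$, so that $w_{ii}=1/\tau_i$, and $w_{ji}=0$ for $j\prec i$. Let

$$\mathbf Z=\mathbf W-\mathbf S^{-1}(\mathbf I-\mathbf B)=(\mathbf Q-\mathbf I)(\mathbf{AS})^{-1}.$$

By (2), $\|\mathbf Z\|_F^2\le KD$. For $j\prec i$ we have $z_{ji}=b_{ji}/\sigma_j$, which gives the first inequality.

Next, if $j\neq i$ and $a_{ji}\ne0$, then $b_{ij}=0$ by (1), so $w_{ij}=z_{ij}$. From $\mathbf Q=\mathbf{WAS}$ we thus get

$$q_{ii}=\frac{\sigma_i}{\tau_i}+\sigma_i\sum_{j\prec i}z_{ij}a_{ji}.$$

The ratios $\sigma_i/\tau_i$ have product one, so their sum is at least $n$. Summing over $i$ and using the Cauchy–Schwarz inequality gives $D/2\le K\sqrt{DL_A}$, which is the second inequality.

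Finally, for any $\zeta$ of finite variance that is independent of $s_i$, we have

$$H(s_i+\zeta)-H(s_i)=E\,\mathrm{KL}(p_i(\cdot-\zeta)\|p_i)-\mathrm{KL}(\mathrm{law}(s_i+\zeta)\|p_i)\le KE\zeta^2. \tag{4}$$

If $q_{ii}\ge1/2$, then $u_i=q_{ii}(s_i+\zeta)$ with $E\zeta^2=q_{ii}^{-2}-1\le8(1-q_{ii})$. Thus $H(u_i)-H(s_i)\le8K(1-q_{ii})$. If $q_{ii}<1/2$, take $\zeta$ standard Gaussian. Then $H(u_i)\le H(\zeta)\le H(s_i+\zeta)\le H(s_i)+K$, so the same bound holds. Summing in (3) completes the proof. ∎

## 3. Finding Nonlinearities That Remove Confounding

We now construct functions $g_i$ whose correlation with the $j$-th variable is nearly the total effect $a_{ji}$. Section 3.1 gives the idea, Sections 3.2 and 3.3 give the tools, and Sections 3.4 and 3.5 give the construction.

### 3.1 Intuitive Interpretation

The cumulant-based measure of Hyvärinen and Smith (2013) is built on $\operatorname{cum}(x_i,x_i,x_i,x_j)$. In a network, this equals

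$$\sum_k\operatorname{cum}_4(e_k)\,a_{ik}^3\,a_{jk}.$$

The term $k=i$ is proportional to $a_{ji}$, and the other terms are confounding. If all effects are of size $n^{-1/2}$, cubing makes the confounding negligible. Many weak causes are therefore harmless. Strong causes are not, but by (2) each variable has only a bounded number of them. We remove them by replacing the cube with a polynomial that equals one at $\mathbf a_i$ and zero at all other columns.

The resulting estimate of $a_{ji}$ has an error of size $T^{-1/2}$. The product of two independent estimates is nearly unbiased for $a_{ji}^2$, and for weak effects its error is of size $1/T$. A sum of $n$ such errors should be of size $\sqrt n/T$. This is the error per variable that we shall prove.

### 3.2 Polynomials That Single Out One Disturbance

For a polynomial $f$ in $z_1,\dots,z_n$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Call a family $f_1,\dots,f_n$ *$U$-spread* if

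$$\|f_i\|_1\le U\ \text{ for all }i,\qquad \sum_i\|\partial f_i/\partial z_l\|_1\le U\ \text{ for all }l.$$

The second condition says that no variable is used heavily by the family as a whole.

High tensor powers are a familiar way of separating the columns of a mixing matrix (Goyal et al., 2014). What we need is a separation with bounded $\ell_1$ norms, and acyclicity provides it.

**Lemma 2** *There are $d\ge2$ and $U_0\geq 1$, depending only on $K$, and a $U_0$-spread family of homogeneous polynomials $\phi_i$ of degree $d$, such that $\phi_i(\mathbf a_i)=1$ and $\phi_i(\mathbf a_k)=0$ for $k\ne i$.*

**Proof** Put $\mathbf v_i=\mathbf a_i/\|\mathbf a_i\|_4$, where $1\le\|\mathbf a_i\|_4\le K$. Let $\ell_i(\mathbf z)=\sum_jv_{ji}^3z_j$, so that $\ell_i(\mathbf v_i)=1$. For $k\neq i$,

$$4\pm4\ell_i(\mathbf v_k)=\sum_j\left(3v_{ji}^4+v_{jk}^4\pm4v_{ji}^3v_{jk}\right).$$

Every summand is non-negative by the inequality of arithmetic and geometric means. By (1), either $v_{ik}=0$ or $v_{ki}=0$, so the summand with $j=i$ or the one with $j=k$ is at least $K^{-4}$. Hence $|\ell_i(\mathbf v_k)|\le\rho=1-1/(4K^4)$.

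Since $|v_{ji}|^3\le a_{ji}^2$, the matrix $(v_{ji}^3)$ has absolute row and column sums at most $K^2$. The matrix $(\ell_i(\mathbf v_k))$ therefore has norm at most $K^3$. Choose $d$ with $K^6\rho^{d-2}\le1/2$. The matrix $\mathbf G=(\ell_i(\mathbf v_k)^d)$ then has unit diagonal, and its off-diagonal absolute row and column sums are at most $1/2$. So the absolute row and column sums of $\mathbf G^{-1}$ are at most 2. Define

$$\phi_i=\|\mathbf a_i\|_4^{-d}\sum_m(\mathbf G^{-1})_{im}\,\ell_m^d .$$

These polynomials take the required values. Moreover, $\|\phi_i\|_1\le2K^{2d}$, and

$$\sum_i\|\partial\phi_i/\partial z_l\|_1\le2dK^{2d-2}\sum_m|v_{lm}|^3\le2dK^{2d}.\qquad∎$$

### 3.3 Cumulant-Based Approach

We first group the observations into pairs and replace each pair by its difference divided by $\sqrt2$. The resulting vector $\mathbf y$ follows the same noisy model with symmetric disturbances. Let $\kappa_{qk}$ be the cumulant of order $q$ of the $k$-th symmetrized disturbance.

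**Lemma 3** *There are $\bar q$ and $c_1\in(0,1)$, depending only on $K$, such that for every $k$ some even $q\in[2d+2,\bar q]$ has $|\kappa_{qk}|\ge c_1$.*

**Proof** It suffices to consider unit variances. Suppose the claim fails. Then there is a sequence of standardized distributions satisfying (A2) whose symmetrized cumulants of every order $q\ge2d+2$ tend to zero. By the tail bound, a subsequence converges weakly and in all moments, and the limit has an exponential moment. The symmetrized limit has only finitely many non-zero cumulants, so by analyticity its characteristic function is the exponential of a polynomial.

By Marcinkiewicz's theorem, such a distribution is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian (see Lukacs, 1970, for both). The subsequence thus converges weakly to the standard Gaussian distribution, and hence also in Kolmogorov distance. This contradicts (A2). ∎

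For a homogeneous polynomial $f$ of degree $q\ge3$, let $\Lambda(f)$ be the number obtained by replacing each monomial $z_{j_1}\cdots z_{j_q}$ by $\operatorname{cum}(y_{j_1},\dots,y_{j_q})$. Cumulants are multilinear, they add over independent summands, and those of order three or more vanish for Gaussian noise. Therefore

$$\Lambda(f)=\sum_k\kappa_{qk}f(\mathbf a_k). \tag{5}$$

Split the differenced data into four blocks, numbered 0 to 3, of size $\lfloor T/8\rfloor$. Let $\hat\Lambda$ be the version of $\Lambda$ computed from the sample moments of block 0. Until the end of Section 4 we assume

$$T\ge\lambda\sqrt n \tag{6}$$

for a sufficiently large factor $\lambda$.

The $y_j$ have uniformly sub-exponential tails, by (2), (A2) and (A3). Truncate them at $C\log(nT)$, and apply Hoeffding's inequality with a union bound over monomials. This gives a number $\delta=\lambda/\sqrt T$ such that, with high probability, all sample moments and cumulants of order at most $\bar q$, in every block, have errors at most $\delta$. By taking the factor in (6) large enough, we make $\delta$ smaller than any constant needed below. For the rest of this section, we assume that these bounds hold in block 0. In particular,

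$$|\hat\Lambda(f)-\Lambda(f)|\le\delta\|f\|_1. \tag{7}$$

### 3.4 A Linear Program for One Column

Suppose $\boldsymbol\alpha$ is a guess for $\mathbf a_i$. Given an even $q\in[2d+2,\bar q]$, a bound $U$ and a tolerance $\epsilon$, let $\mathcal P(i,q,\boldsymbol\alpha,U,\epsilon)$ be the set of homogeneous polynomials $f$ of degree $q-d-2$ with

$$\|f\|_1\le U,\qquad |\hat\Lambda(fz_i^{d+2})-1|\le\epsilon^2,\qquad \left|\hat\Lambda\big(f\,m\,(z_j-\alpha_jz_i)^2\big)\right|\le2K^d\epsilon^2. \tag{8}$$

The last constraint is imposed for every $j$ and every monomial $m$ of degree $d$. Finding such an $f$ is a linear program of size $n^C$. From $f$ we obtain the vector $\boldsymbol\beta(f)$ with entries $\Lambda(fz_i^{d+1}z_j)$, and its sample version $\hat{\boldsymbol\beta}(f)$.

We will use the fact that the columns of $\mathbf A$ are separated:

$$\|\mathbf a_l-t\,\mathbf a_k\|_\infty\ge\frac1{1+K}\qquad\text{for all }l\ne k\text{ and all real }t. \tag{9}$$

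Indeed, by (1), the $l$-th entry of this vector minus $a_{lk}$ times its $k$-th entry equals one.

The next lemma shows that the program both verifies a guess and squares its error.

**Lemma 4** *For each $U\ge1$ there is $C_U\ge2$, depending only on $K$ and $U$, with the following properties. Suppose $\|\boldsymbol\alpha\|_\infty\le2K$ and $9K^2U\delta\le\epsilon^2\le C_U^{-2}$.*

*(a) If $\|\boldsymbol\alpha-\mathbf a_i\|_\infty\le\epsilon$ and $|\kappa_{qi}|\ge U_0/U$, then $f_i^*=\phi_i\,z_i^{q-2d-2}/\kappa_{qi}$ satisfies (8).*

*(b) If $f$ satisfies (8), there is an index $k$ with $|a_{ik}|\ge1/C_U$, $|\kappa_{qk}|\ge1/C_U$, and*

$$\|\boldsymbol\alpha-\mathbf a_k/a_{ik}\|_\infty\le C_U\epsilon,\qquad \|\boldsymbol\beta(f)-\mathbf a_k/a_{ik}\|_2\le C_U\epsilon^2 .$$

**Proof** Put $w_k=\kappa_{qk}f(\mathbf a_k)$. By (5), $\Lambda(fh)=\sum_kw_kh(\mathbf a_k)$ for every homogeneous $h$ of degree $d+2$. By (7), replacing $\hat\Lambda$ with $\Lambda$ in (8) changes each expression by at most $\epsilon^2$.

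For $f=f_i^*$ we have $w_i=1$, and all other $w_k$ vanish. The population values of the two expressions in (8) are then $1$ and $m(\mathbf a_i)(a_{ji}-\alpha_j)^2$. The latter is at most $K^d\epsilon^2$ in absolute value, which proves (a).

In the proof of (b), constants may depend on $U$. Combine the last constraints in (8), weighting each monomial $m$ by its coefficient in $\phi_k$. This gives

$$|w_k|\,\|\mathbf a_k-a_{ik}\boldsymbol\alpha\|_\infty^2\le C\epsilon^2\qquad\text{for every }k. \tag{10}$$

The middle constraint gives

$$\Big|\sum_kw_ka_{ik}^{d+2}-1\Big|\le2\epsilon^2\le\tfrac12. \tag{11}$$

Since $\sum_k|a_{ik}|^{d+1}\le K^{d+1}$, some $k$ has $|w_ka_{ik}|\ge c$. The three factors $\kappa_{qk}$, $f(\mathbf a_k)$ and $a_{ik}$ are bounded, so each is bounded away from zero. Then (10) gives $\|\boldsymbol\alpha-\mathbf a_k/a_{ik}\|_\infty\le C\epsilon$.

For $l\ne k$ and small enough $\epsilon$, (9) now implies $\|\mathbf a_l-a_{il}\boldsymbol\alpha\|_\infty\ge c$. Hence $|w_l|\le C\epsilon^2$ by (10), and $|w_ka_{ik}^{d+2}-1|\le C\epsilon^2$ by (11). Finally,

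$$\boldsymbol\beta(f)=w_ka_{ik}^{d+2}\,\frac{\mathbf a_k}{a_{ik}}+\sum_{l\ne k}w_la_{il}^{d+1}\mathbf a_l .$$

The last sum has Euclidean norm at most $\|\mathbf A\|\,C\epsilon^2K^{d+1}$, which proves (b). ∎

### 3.5 From Cumulants to Nonlinear Correlations

We can now construct the nonlinearities. In the following theorem, expectations are taken over a new observation $\mathbf y$.

**Theorem 5** *From block 0 one can compute, in polynomial time, a $C$-spread family $\mathbf g=(g_1,\dots,g_n)^\top$ of odd polynomials of degree less than $\bar q$ such that*

$$\|E\{\mathbf y\,g_i(\mathbf y)\}-\mathbf a_i\|_2\le C\delta\ \text{ for all }i,\qquad \|E\{\mathbf g(\mathbf y)\mathbf g(\mathbf y)^\top\}\|\le\lambda. \tag{12}$$

**Proof** *Finding the columns.* Put $U_1=U_0/c_1$ and $\epsilon_0=1/[(2+2K)(C_{U_1}+1)]$. Let $\bar\epsilon$ be the smallest number of the form $2^{-r}\epsilon_0$ with $\bar\epsilon^2\ge9K^2U_1\delta$.

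As starting points, take all vectors with at most $K^2/\epsilon_0^2$ non-zero entries, each an integer multiple of $\epsilon_0$ in $[-K,K]$. There are at most $n^C$ of them. For every $i$, every admissible $q$ and every starting point, make the following run. For $\epsilon=\epsilon_0,\epsilon_0/2,\dots,\bar\epsilon$, find $f\in\mathcal P(i,q,\boldsymbol\alpha,U_1,\epsilon)$ and, except at the last step, replace $\boldsymbol\alpha$ by $\hat{\boldsymbol\beta}(f)$. Discard the run if a program is infeasible or if $\|\boldsymbol\alpha\|_\infty>2K$.

By Lemma 4(b), each surviving run has an index $k$, which we call its source, with $|a_{ik}|,|\kappa_{qk}|\ge1/C_{U_1}$ and

$$\|\boldsymbol\alpha-\mathbf a_k/a_{ik}\|_\infty\le C_{U_1}\bar\epsilon\le C\sqrt\delta. \tag{13}$$

For every $i$, some run with index $i$ survives and has source $i$. To see this, take $q$ from Lemma 3 and start from $\mathbf a_i$ rounded towards zero. Whenever $\|\boldsymbol\alpha-\mathbf a_i\|_\infty\le\epsilon$, the program is feasible by Lemma 4(a). The index in Lemma 4(b) is then $k=i$ by (9), and the next guess has error at most $(C_{U_1}+1)\epsilon^2\le\epsilon/2$.

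*Assigning columns to variables.* Consider two surviving runs, and the $2\times2$ minors of the matrix $[\boldsymbol\alpha,\boldsymbol\alpha']$ of their final guesses. If the sources agree, all minors are at most $C\sqrt\delta$ in absolute value, by (13). If the sources $k,k'$ differ, the minor in rows $k,k'$ is at least $K^{-2}-C\sqrt\delta$ in absolute value, by (1). We can therefore group the runs by source.

Use bipartite matching to choose one surviving run for each index $i$, so that the sources $k(i)$ are all different. We have just seen that such a choice exists. For any such choice, $k(\cdot)$ is a permutation with $a_{i,k(i)}\ne0$ for all $i$. Since $\mathbf A$ is triangular in a causal ordering, $k(i)=i$. We thus obtain $q_i$ and $\boldsymbol\alpha_i$ with $|\kappa_{q_ii}|\ge1/C_{U_1}$ and $\|\boldsymbol\alpha_i-\mathbf a_i\|_\infty\le C\sqrt\delta$.

*Constructing the $g_i$.* Put $U_2=U_0C_{U_1}$ and $\epsilon=C\sqrt\delta$, with $C$ large enough for Lemma 4(a) to apply. Find polynomials $f_i\in\mathcal P(i,q_i,\boldsymbol\alpha_i,U_2,\epsilon)$ that together are $(\bar q+1)U_2$-spread. This is a single linear program, and the family $f_i^*$ is feasible for it. The polynomials $F_i=f_iz_i^{d+1}$ are $C$-spread. By Lemma 4(b) and (9), the vector with entries $\Lambda(F_iz_j)$ is within $C\delta$ of $\mathbf a_i$ in Euclidean norm.

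The formula expressing cumulants by moments can be arranged as

$$\operatorname{cum}(y_{j_1},\dots,y_{j_{q-1}},y_j)=E\Big\{y_j\sum_{J\subseteq\{1,\dots,q-1\}}\mu_J\prod_{r\in J}y_{j_r}\Big\}.$$

Each $\mu_J$ is a fixed polynomial in the moments of $y_{j_1},\dots,y_{j_{q-1}}$ and does not depend on $j$. By symmetry, only sets $J$ of odd size contribute. Define $g_i$ by replacing each monomial $z_{j_1}\cdots z_{j_{q-1}}$ of $F_i$ with $\sum_{|J|\text{ odd}}\hat\mu_J\prod_{r\in J}z_{j_r}$, where $\hat\mu_J$ uses sample moments. Each new monomial divides the old one, so the $g_i$ are odd and $C$-spread.

Using $\hat\mu_J$ in place of $\mu_J$ adds a polynomial $h$ with $\|h\|_1\le C\delta$. Its effect on the correlations is

$$\|E\{\mathbf y\,h(\mathbf y)\}\|_2\le\|\operatorname{cov}(\mathbf y)\|^{1/2}\big(Eh(\mathbf y)^2\big)^{1/2}\le C\delta .$$

This proves the first part of (12).

*Bounding the covariance.* Let $\gamma=\sum_it_ig_i$ with $\|\mathbf t\|_2=1$. It is odd, so $E\gamma(\mathbf y)=0$. The matrix with entries $\|\partial g_i/\partial z_l\|_1$ has bounded row and column sums, and the Schur test gives $\sum_l\|\partial\gamma/\partial z_l\|_1^2\le C$. Hence the tensor of $r$-th derivatives satisfies

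$$\|\nabla^r\gamma(\mathbf y)\|_F^2\le C(1+\|\mathbf y\|_\infty)^{2\bar q},\qquad1\le r\le\bar q .$$

Including the noise, we can write $\mathbf y=\tilde{\mathbf A}\boldsymbol\xi$, where $\|\tilde{\mathbf A}\|\le C$ and $\boldsymbol\xi$ has $2n$ independent, uniformly sub-exponential entries. Let $\boldsymbol\xi'$ be an independent copy. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds a variance by half the sum of the expected squared changes caused by resampling one $\xi_k$ at a time. Expanding each change by Taylor's formula, we get

$$E\gamma(\mathbf y)^2\le C\sum_{r=1}^{\bar q}E\Big\{\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty^{2r}\sum_k\big\langle\nabla^r\gamma(\mathbf y),\tilde{\mathbf a}_k^{\otimes r}\big\rangle^2\Big\}.$$

The inner sum is at most $\|\tilde{\mathbf A}\|^{2r}\|\nabla^r\gamma(\mathbf y)\|_F^2$. Moments of $\|\mathbf y\|_\infty$ and $\|\boldsymbol\xi\|_\infty$ of bounded order are at most $\lambda$. Thus $E\gamma(\mathbf y)^2\le\lambda$, as required. ∎

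## 4. Estimating the Ordering of the Whole Network

We next form one matrix of pairwise measures and read the ordering from it. Throughout this section we condition on block 0 and assume the conclusion of Theorem 5.

### 4.1 The Matrix of Pairwise Measures

On each block $r=1,2,3$, compute the sample nonlinear correlations

$$\hat{\mathbf A}^{(r)}=\hat E_r\{\mathbf y\,\mathbf g(\mathbf y)^\top\}.$$

Let $\bar{\mathbf A}$ be their common expectation. By (12), $\|\bar{\mathbf A}-\mathbf A\|_F^2\le Cn\delta^2$. By the moment bounds of Section 3.3, there is $\theta=C\delta\leq 1$ such that, with high probability, all entries of $\bar{\mathbf A}$ and of the $\hat{\mathbf A}^{(r)}$ are within $\theta$ of those of $\mathbf A$.

Call a pair $(j,i)$ with $j\ne i$ *strong* if $|\hat a^{(1)}_{ji}|>2\theta$, and *weak* otherwise. A strong pair has $|a_{ji}|>\theta$, so $x_i$ is an ancestor of $x_j$. In a dense network, however, every pair may be weak. Let $\boldsymbol\Omega$ be the indicator matrix of the weak pairs, and define

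$$\mathbf M=\boldsymbol\Omega\odot\hat{\mathbf A}^{(2)}\odot\hat{\mathbf A}^{(3)},\qquad \mathbf P=\boldsymbol\Omega\odot\bar{\mathbf A}\odot\bar{\mathbf A}.$$

When $T$ is much smaller than $n$, the matrices $\hat{\mathbf A}^{(r)}$ have low rank and are far from $\mathbf A$ in spectral norm. Their element-wise product behaves much better, because it averages over pairs of observations, whose number is of order $T^2$.

**Theorem 6** *With probability at least $1-C(nT)^{-3}$, we have $\|\mathbf M-\mathbf P\|\le\eta$, where $\eta=\lambda\sqrt n/T$.*

**Proof** Let $\boldsymbol\Delta^{(r)}=\hat{\mathbf A}^{(r)}-\bar{\mathbf A}$. We first show that for any matrix $\mathbf Y$ independent of block $r$, with high probability,

$$\|\mathbf Y\odot\boldsymbol\Delta^{(r)}\|\le\lambda\left(\sqrt{\frac nT}\,\|\mathbf Y\|_\infty+\frac{\|\mathbf Y\|}T\right). \tag{14}$$

The matrix on the left is a centred average of independent copies of $\mathbf Z=\operatorname{diag}(\mathbf y)\,\mathbf Y\operatorname{diag}(\mathbf g(\mathbf y))$. Set $\mathbf Z$ to zero when $\|\mathbf y\|_\infty>C\log(nT)$. With high probability this changes no summand, and it changes the mean by at most $\|\mathbf Y\|/T$ in norm. After this truncation, $\|\mathbf Z\|\le\lambda\|\mathbf Y\|$ and

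$$E\mathbf Z\mathbf Z^\top\preceq\lambda\,E\{\mathbf y\mathbf y^\top\}\odot(\mathbf Y\mathbf Y^\top),\qquad E\mathbf Z^\top\mathbf Z\preceq\lambda\,E\{\mathbf g\mathbf g^\top\}\odot(\mathbf Y^\top\mathbf Y).$$

For positive semidefinite matrices, the norm of an element-wise product is at most the norm of one factor times the largest diagonal entry of the other. By (12), both expectations therefore have norm at most $\lambda n\|\mathbf Y\|_\infty^2$.

Now use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that if $\mathbf Z_t$ are independent centred $n\times n$ matrices of norm at most $b$, and $v$ bounds the norms of $\sum_t E\mathbf Z_t\mathbf Z_t^\top$ and $\sum_t E\mathbf Z_t^\top\mathbf Z_t$, then $\|\sum_t\mathbf Z_t\|\geq u$ has probability at most $2n\exp(-u^2/(2v+2bu/3))$. This gives (14).

Apply (14) first with all entries of $\mathbf Y$ equal to one. Since $T\ge\sqrt n$, we get $\|\boldsymbol\Delta^{(2)}\|\le\lambda\sqrt n$. Also $\|\bar{\mathbf A}\|_F\le C\sqrt n$, so $\|\hat{\mathbf A}^{(2)}\|\le\lambda\sqrt n$. On the diagonal and on strong pairs, $|\hat a^{(2)}_{ji}|\le2|a_{ji}|$, so these entries form a matrix of Frobenius norm at most $2K\sqrt n$. On weak pairs, $|a_{ji}|\le3\theta$.

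Consequently, both $\boldsymbol\Omega\odot\hat{\mathbf A}^{(2)}$ and $\boldsymbol\Omega\odot\bar{\mathbf A}$ have spectral norm at most $\lambda\sqrt n$ and entries at most $4\theta\le\lambda/\sqrt T$ in absolute value. It remains to apply (14) to the two terms of

$$\mathbf M-\mathbf P=(\boldsymbol\Omega\odot\hat{\mathbf A}^{(2)})\odot\boldsymbol\Delta^{(3)}+(\boldsymbol\Omega\odot\bar{\mathbf A})\odot\boldsymbol\Delta^{(2)}.\qquad∎$$

### 4.2 Aggregating the Measures into an Ordering

We want an ordering for which $\sum_{j\prec i}p_{ji}$ is small. For non-negative weights, this is the feedback arc set problem. Even et al. (1998) give a polynomial-time algorithm which, for any directed graph with non-negative arc weights, finds a set of arcs whose removal leaves no cycle and whose weight is within a factor $O(\log n\log\log n)$ of the minimum. Denote this factor by $\varrho$.

The entries of $\mathbf M$ have both signs, and setting the negative ones to zero would destroy the cancellation of the errors. We restore non-negativity in spectral norm instead:

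1. By convex optimization, find a matrix $\tilde{\mathbf P}$ with non-negative entries and $\|\tilde{\mathbf P}-\mathbf M\|\le2\eta$.
2. For all $i\ne j$, give the arc $i\to j$ the weight $\tilde p_{ji}$ if $(j,i)$ is weak, and the weight $1+\varrho\sum_{k,l}\tilde p_{kl}$ if it is strong.
3. Remove an approximately minimal feedback arc set, and let $\hat\pi$ be a topological ordering of what remains.

Our main result is the following.

**Theorem 7** *For every $K$, there is an estimator $\hat\pi$, computable in time $(nT)^C$, such that under (A1)–(A3), with probability at least $1-1/(nT)$,*

$$L(\hat\pi)+L_A(\hat\pi)\le C\log^C(nT)\,\min\left(n,\frac{n^{3/2}}T\right).$$

*Under (A4), the likelihood ratio $R(\hat\pi)$ satisfies the same bound.*

**Proof** By Theorem 1, it is enough to bound $L_A$. Every ordering has $L_A\le K^2n$, which settles the case where (6) fails.

Otherwise, use the method above, and assume the high-probability events of Sections 3.3 and 4.1. Step 1 is feasible with a margin, since $\|\mathbf P-\mathbf M\|\le\eta$. Its solution has $\|\tilde{\mathbf P}-\mathbf P\|\le3\eta$.

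For every matrix $\mathbf Z$ and every ordering,

$$\Big|\sum_{j\prec i}z_{ji}\Big|\le n\lceil\log_2n\rceil\,\|\mathbf Z\|. \tag{15}$$

To see this, halve the ordering recursively. When a segment is split into $I$ and $I'$, the pairs it separates contribute at most $\|\mathbf Z\|\sqrt{|I||I'|}$. Each level of the recursion thus contributes at most $n\|\mathbf Z\|$.

Consider a true causal ordering. Whenever $j\prec i$ in it, $a_{ji}=0$ and the pair is weak. Hence $\sum_{j\prec i}p_{ji}\le\|\bar{\mathbf A}-\mathbf A\|_F^2\le\lambda n/T$. By (15), the arcs pointing backwards in this ordering form a feedback arc set of weight at most $\lambda n^{3/2}/T$, with no strong arc.

The set removed in Step 3 is at most $\varrho$ times heavier. By the choice of weights, it contains no strong arc either. It does contain every arc that points backwards in $\hat\pi$. So for $\hat\pi$, all pairs with $j\prec i$ are weak, and $\sum_{j\prec i}\tilde p_{ji}\le\lambda n^{3/2}/T$. Using (15) once more,

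$$L_A(\hat\pi)\le2\sum_{j\prec i}p_{ji}+2\|\bar{\mathbf A}-\mathbf A\|_F^2\le\lambda\,\frac{n^{3/2}}T .$$

The method solves polynomially many convex programs of polynomial size and one approximate feedback arc set problem. Rounding their inputs to polynomial precision is absorbed in $\delta$ and $\eta$. ∎

The Gaussian noise disappeared in (5), and otherwise entered only through bounds on moments. The theorem thus allows measurement errors of unequal variances, which Hyvärinen and Smith (2013) noted as a difficulty for their measures, and correlated errors as well. The insensitivity of cumulants to Gaussian terms was used in a related way by Chen and Chan (2012).

## 5. Limits of Estimation

We now show that the rate cannot be improved beyond logarithmic factors, and that the bound on the covariance cannot simply be dropped.

### 5.1 A Matching Lower Bound

We use Assouad's method of reducing estimation to many two-point tests. In each test, one must decide which of two variables sends weak connections to a large layer, and which receives weak connections from it.

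**Theorem 8** *There are absolute constants $K_0$, $n_0$ and $c>0$ with the following property. For all $n\ge n_0$, $T\ge1$ and every estimator $\hat\pi$, there is a noise-free model satisfying (A1)–(A4) with $K=K_0$ in which, with probability at least $1/8$,*

$$\min\{L(\hat\pi),R(\hat\pi)\}\ge c\,\min\left(n,\frac{n^{3/2}}T\right).$$

**Proof** *A random model.* Let $h=\lfloor n/3\rfloor$ and $\omega=c_0\min(1,\sqrt h/T)$, where $c_0$ is a small absolute constant. Take three layers of $h$ variables, leaving any remaining variables unconnected:

$$\mathbf x_{\rm top}=\mathbf e_{\rm top},\qquad \mathbf x_{\rm mid}=\boldsymbol\Gamma\mathbf x_{\rm top}+\mathbf e_{\rm mid},\qquad \mathbf x_{\rm bot}=\boldsymbol\Gamma'\mathbf x_{\rm mid}+\mathbf e_{\rm bot}.$$

The entries of $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ are independent $N(0,\omega/h)$. Each disturbance is a random sign divided by $\sqrt2$, plus an independent $N(0,v)$ variable. We take $v=1/2-\omega(1+\omega)\ge1/4$ in the bottom layer and $v=1/2$ elsewhere. For each $m\le h$, a fair coin decides which of the labels $2m-1$ and $2m$ goes to the $m$-th top variable. The other label goes to the $m$-th bottom variable.

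Let $\mathcal G$ be the event that $\|\boldsymbol\Gamma\|,\|\boldsymbol\Gamma'\|\le3\sqrt\omega$, and that in each column of $\boldsymbol\Gamma$ and each row of $\boldsymbol\Gamma'$, at least three quarters of the entries have squares above $\omega/(100h)$. Standard Gaussian and binomial tail bounds give $P(\mathcal G)\to1$ as $h\to\infty$. On $\mathcal G$, the assumptions hold with an absolute $K_0$. In particular, (A4) holds because the log-densities have bounded second derivatives.

*No coin can be inferred.* Fix $m$ and all the other coins. Let $P_+$ and $P_-$ be the distributions of the data for the two values of coin $m$, averaged over $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$. Define $P_0$ by setting column $m$ of $\boldsymbol\Gamma$ and row $m$ of $\boldsymbol\Gamma'$ to zero, and using $v=1/2$ for the $m$-th bottom variable. This distribution does not depend on coin $m$.

To bound $\mathrm{KL}(P_\pm\|P_0)$, reveal all other coefficients and all random signs, which can only increase the divergence. Then apply the chain rule layer by layer. The top layer contributes nothing. For the other layers, we use the fact that in any dimension

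$$\mathrm{KL}\big(N(\boldsymbol\mu,\tfrac12\mathbf I+\mathbf V)\,\big\|\,N(\boldsymbol\mu,\tfrac12\mathbf I)\big)\le C\|\mathbf V\|_F^2\qquad\text{if }\mathbf V\succeq-\tfrac14\mathbf I .$$

Let $\mathbf t\in\mathbb R^T$ be the data of the $m$-th top variable. Conditionally, the data vectors of the middle variables are independent and Gaussian, with $\mathbf V=(\omega/h)\mathbf t\mathbf t^\top$. Together they contribute at most $Ch(\omega/h)^2E\|\mathbf t\|_2^4\le C\omega^2T^2/h$.

In the bottom layer, only the $m$-th variable contributes. If $\mathbf X$ is the $h\times T$ data matrix of the middle layer, this variable has

$$\mathbf V=\omega\left(\mathbf X^\top\mathbf X/h-(1+\omega)\mathbf I\right).$$

We need $E\|\mathbf V\|_F^2$ under $P_\pm$. Given only the data $\mathbf X_{\rm top}$ of the top layer, the rows of $\mathbf X$ are independent, with zero mean and covariance $\mathbf I+(\omega/h)\mathbf X_{\rm top}^\top\mathbf X_{\rm top}$. Each entry of $\mathbf X^\top\mathbf X/h$ has expected conditional variance at most $C/h$. Each entry of $\mathbf X_{\rm top}^\top\mathbf X_{\rm top}/h-\mathbf I$ has second moment at most $C/h$. Hence $E\|\mathbf V\|_F^2\le C\omega^2T^2/h$.

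Altogether, $\mathrm{KL}(P_\pm\|P_0)\le Cc_0^2\le1/8$. By Pinsker's inequality, $P_+$ and $P_-$ are within $1/2$ in total variation. So $\hat\pi$ places the $m$-th bottom variable before the $m$-th top variable with probability at least $1/4$. It follows that at least $h/8$ pairs are reversed with probability at least $1/7$. For large $h$, this event and $\mathcal G$ occur together with probability at least $1/8$. Therefore some fixed model in $\mathcal G$ has at least $h/8$ reversed pairs with probability at least $1/8$.

*The cost in $L$.* Suppose pair $m$ is reversed. Each middle variable $j$ then precedes the top variable or follows the bottom one, and so adds $\Gamma_{jm}^2$ or $(\Gamma'_{mj})^2$ to $L$. On $\mathcal G$, both numbers exceed $\omega/(100h)$ for at least half of the $j$. Thus $h/8$ reversed pairs give $L\ge\omega h/1600\ge c\min(n,n^{3/2}/T)$.

*The cost in $R$.* On $\mathcal G$ we have $\|\mathbf{AS}-\mathbf I\|\le C\sqrt\omega$. The regression of $x_i$ on any set of other variables therefore has standard deviation at most $C\sqrt\omega$, and $E(u_i-s_i)^2\le C\omega$ for every ordering. Write

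$$u_i=\frac{s_i+\epsilon\zeta}{\sqrt{1+\epsilon^2}},\qquad 0\le\epsilon\le C\sqrt{c_0},$$

where $\zeta$ is standardized, independent of $s_i$, and sub-Gaussian with an absolute constant.

We apply the identity in (4) to $\epsilon\zeta$. The function $\log p_i$ is a quadratic plus a log-cosh term, so its second and third derivatives are bounded. The first term in (4) is thus $J_i\epsilon^2/2+O(\epsilon^3)$, where $J_i$ is the Fisher information of $p_i$. The second term can only grow if we remove the random sign from $s_i$ in both arguments. It is then at most the chi-squared divergence

$$E\exp(\epsilon^2\zeta\zeta'/v_i)-1=O(\epsilon^4),$$

where $\zeta'$ is an independent copy of $\zeta$, and $v_i\ge1/4$ is the variance of the Gaussian part of $s_i$. Subtracting $\frac12\log(1+\epsilon^2)$ for the rescaling gives

$$H(u_i)-H(s_i)\ge\tfrac12(J_i-1)\epsilon^2-C\epsilon^3 .$$

A standardized non-Gaussian density has Fisher information greater than one. Our densities form a compact family, so $J_i\ge1+c$. For small $c_0$, the right-hand side is therefore at least $c\epsilon^2\ge c(1-q_{ii})$. By (3) and Theorem 1, $R\ge cD\ge cL$. ∎

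### 5.2 The Role of the Covariance Bound

If the upper bound in (A1) is removed, a sample size linear in $n$ becomes necessary. To see this, take $h=\lfloor n/3\rfloor$ root variables with continuous distributions. Take also $h$ independent pairs, each with one connection of strength $1/2$ in a random direction. To each of the $2h$ paired variables, add a linear combination of the roots with independent $N(0,t^2)$ coefficients. The result is again a LiNGAM, with the same coefficients inside the pairs.

If $T\le h$, the data matrix of the roots has rank $T$ almost surely. Given this matrix, each paired variable is masked by a non-degenerate Gaussian vector in $\mathbb R^T$ of scale $t$. As $t\to\infty$, the total variation distance between any two choices of directions tends to zero. Every estimator then reverses about half of the pairs on average, so the worst-case expectation of $L$ is at least $cn$.

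The fully connected graphs simulated by Hyvärinen and Smith (2013) have coefficients of constant size. They do not satisfy (A1) with a fixed $K$ as $n$ grows, and Theorem 7 makes no claim about them.

## 6. Conclusion

We found the minimax rate for causal ordering in well-conditioned linear non-Gaussian models, with no assumption of sparsity, faithfulness or minimum connection strength. Table 1 lists the resulting sample sizes. Estimating the roughly $n^2/2$ coefficients by least squares gives a total squared error of order $n^2/T$, even when the ordering is known. The ordering can thus be learned to the same squared error from about $\sqrt n$ times fewer observations.

| Goal | Observations needed | Source |
|---|---|---|
| $L$ or $R$ at most $\varepsilon$ per variable | $\sqrt n/\varepsilon$ | Theorems 7 and 8 |
| $L$ or $R$ at most $\varepsilon$ in total | $n^{3/2}/\varepsilon$ | Theorems 7 and 8 |
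| $L$ at most $\varepsilon$ per variable, without (A1) | more than $\lfloor n/3\rfloor$ | Section 5.2 |

Table 1: Sample sizes for small $\varepsilon$. The first two are necessary and sufficient up to logarithmic factors.

The results support the idea of Hyvärinen and Smith (2013) that one matrix of nonlinear correlations is the right tool for scarce and noisy data. Two changes to their method were needed for the proof. The nonlinearities are adapted to the network so as to cancel confounding, and the measures are aggregated globally so that their errors cancel.

Our estimator is a theoretical one. The order of the cumulants and the exponent of the running time depend on $K$, partly through the compactness argument in Lemma 3, and we report no simulations. A practical method with the same guarantee, and the exact logarithmic factors, remain open.
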